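# Safe Policy Improvement with Soft Baseline Bootstrapping: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-SPIBB learns from a fixed dataset while keeping the new policy close to a baseline, in a distance weighted by the local model error. Its main guarantee (Nadjahi et al., 2019, Theorem 2) compares the true improvement over the baseline with the improvement predicted by the estimated model. The original proof rests on an induction that tracks the estimation error of the new policy through value iteration. We show that this error never has to be bounded. We split the true reward into two parts and apply the performance difference identity to them in opposite directions, after which only a geometric series remains. The argument proves the full theorem, and divides its budget term by $(1+\gamma)/(1-\gamma)$. The resulting constant is optimal over general error functions.

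## 1 Introduction

In Batch Reinforcement Learning, a policy is trained on recorded transitions and cannot be tested before it is deployed. Safe Policy Improvement (SPI) asks for a high-probability guarantee that this policy is not much worse than a given baseline (Petrik et al., 2016). SPI with Baseline Bootstrapping (SPIBB, Laroche et al., 2019) obtains one by freezing the baseline on rarely observed state-action pairs. Soft-SPIBB (Nadjahi et al., 2019) instead gives each state a budget, and charges every change of probability in proportion to the uncertainty of the action concerned.

Nadjahi et al. state two safety results. Their Theorem 1 concerns advantageous policies and applies to the one-step variants of their algorithms. Their Theorem 2, the main result and the subject of this paper, covers every policy that respects the budget. It assumes that the model error does not grow too quickly along the baseline's trajectories.

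To our knowledge, the original argument is the only proof of that theorem so far. Simão et al. (2020) use the result and comment on its cubic dependence on the horizon. Scholl et al. (2022a,b) show that its assumption can fail, and turn to a corrected version of the result for advantageous policies. Engelen et al. (2026) rework and tighten the analysis of SPIBB, with its hard constraint.

Our contribution is a shorter proof, which also gives a stronger bound. The assumption controls errors along trajectories of the *baseline*, whereas the original proof propagates them along trajectories of the *new policy*. Its key lemma exists to bridge this mismatch. We propagate the errors under the baseline from the start, and neither that lemma nor a substitute for it is needed.

## 2 Background

### 2.1 Markov Decision Processes

Let $M=\langle\mathcal X,\mathcal A,P,R,\gamma\rangle$ be a finite Markov Decision Process (MDP), with mean reward $R$ and discount $\gamma\in[0,1)$. A row of $P$ may sum to less than one, the missing mass standing for termination. Transitions and policies act on functions by averaging:
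$$
(Pv)(x,a)=\sum_{x'}P(x'|x,a)v(x'),\qquad (\pi f)(x)=\sum_a\pi(a|x)f(x,a).
$$
Absolute values and inequalities between functions are pointwise. The action values, state values and discounted visits of a policy $\pi$ are
$$
Q^\pi_M=\sum_{t\ge0}(\gamma P\pi)^tR,\qquad V^\pi_M=\pi Q^\pi_M,\qquad d^\pi_M=\sum_{t\ge0}(\gamma\pi P)^t=(I-\gamma\pi P)^{-1}.
$$
Thus $Q^\pi_M$ is linear in $R$, and it is the unique solution of $Q=R+\gamma P\pi Q$. The matrix $d^\pi_M$ does not depend on $R$. Its rows $d^\pi_M(\cdot|x)$ are non-negative and sum to at most $1/(1-\gamma)$.

The true MDP $M^*$ has transitions $P^*$ and random rewards in $[-R_{max},R_{max}]$ with mean $R^*$. We set $V_{max}=R_{max}/(1-\gamma)$ (see Remark 2). A dataset $\mathcal D$ contains $N_{\mathcal D}(x,a)$ samples of each pair. The estimated MDP $\widehat M$ uses their empirical transition frequencies $\widehat P$ and mean rewards $\widehat R$. On unobserved pairs it is arbitrary, subject to $|\widehat R|\le R_{max}$.

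**Definition 1.** Given $e:\mathcal X\times\mathcal A\to[0,\infty]$, we call $M^*$ and $\widehat M$ *$e$-close* if, for all $(x,a)$,
$$
\|P^*(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a),\qquad |R^*(x,a)-\widehat R(x,a)|\le e(x,a)R_{max}. \tag{1}
$$

As in the original proof, the only probabilistic input is that (1) holds with probability at least $1-\delta$ when $e$ is
$$
e_P(x,a)=\sqrt{\frac{2}{N_{\mathcal D}(x,a)}\log\frac{2|\mathcal X||\mathcal A|2^{|\mathcal X|}}{\delta}}.
$$
Section A.2 gives the sampling model and the proof of this standard fact. Unobserved pairs have $e_P=\infty$, and we use the convention $0\cdot\infty=0$.

### 2.2 Soft Baseline Bootstrapping

Fix a baseline $\pi_b$ and a budget $\epsilon\in[0,\infty)$. The following definition, assumption and theorem are due to Nadjahi et al. (2019).

**Definition 2.** A policy $\pi$ is *$(\pi_b,e,\epsilon)$-constrained* if $\sum_a e(x,a)\,|\pi(a|x)-\pi_b(a|x)|\le\epsilon$ for every $x$.

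**Assumption 1.** For some $\kappa\ge0$ with $\kappa\gamma<1$, we have $P^*\pi_b\,e\le\kappa e$. Explicitly, for all $(x,a)$,
$$
\sum_{x',a'}P^*(x'|x,a)\,\pi_b(a'|x')\,e(x',a')\le\kappa\, e(x,a).
$$

We abbreviate the improvement of $\pi$ in $M$, and the error on the baseline's visits, by
$$
\Delta_M=V^\pi_M-V^{\pi_b}_M,\qquad D(x)=\big\|d^{\pi_b}_{M^*}(\cdot|x)-d^{\pi_b}_{\widehat M}(\cdot|x)\big\|_1 .
$$

**Theorem 1 (Nadjahi et al., 2019, Theorem 2).** *The following holds with probability at least $1-\delta$. If $e_P$ satisfies Assumption 1, then for all $(\pi_b,e_P,\epsilon)$-constrained policies $\pi$ and all states $x$,*
$$
\Delta_{M^*}(x)\ \ge\ \Delta_{\widehat M}(x)-2D(x)V_{max}-\frac{1+\gamma}{(1-\gamma)^2(1-\kappa\gamma)}\,\epsilon V_{max}. \tag{2}
$$

The original proof starts from the performance difference identity and derives a decomposition across two MDPs. It then shows, by induction on two coupled value iterations, that
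$$
|Q^\pi_{M^*}-Q^\pi_{\widehat M}|\le\Big(\frac{e_P}{1-\kappa\gamma}+\frac{\gamma\epsilon}{(1-\gamma)(1-\kappa\gamma)}\Big)V_{max}. \tag{3}
$$
The policy constraint is used at every step of this induction, and again when (3) is inserted into the decomposition.

## 3 Safe Policy Improvement by Splitting the Reward

### 3.1 Theoretical safe policy improvement bounds

We prove a deterministic, two-sided statement. Complete proofs are in Appendix A, where Sections A.1 to A.3 contain everything needed for Theorem 1.

**Theorem 2.** *Let $M^*$ and $\widehat M$ be $e$-close, and let $e$ satisfy Assumption 1. For all $(\pi_b,e,\epsilon)$-constrained policies $\pi$ and all states $x$,*
$$
\big|\Delta_{M^*}(x)-\Delta_{\widehat M}(x)\big|\ \le\ 2D(x)V_{max}+\frac{\epsilon V_{max}}{(1-\gamma)(1-\kappa\gamma)}. \tag{4}
$$

Theorem 1 follows by taking $e=e_P$, because $(1+\gamma)/(1-\gamma)\ge1$.

The idea is to write $R^*=(R^*-g)+g$, where $g$ is the Bellman residual of $Q^\pi_{\widehat M}$ in the true MDP. An improvement is linear in the reward, and it can be computed from the action values of either policy. For the reward $R^*-g$ we use the action values of $\pi$, which are exactly the estimated ones. For the reward $g$ we use those of $\pi_b$, which Assumption 1 bounds directly.

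*Remark 1.* The ingredients are known. The performance difference identity is due to Kakade and Langford (2002), and Nadjahi et al. record both of its forms. Altering the reward so that an estimate becomes an exact action-value function is the induced MDP of Zanette et al. (2021, Lemma 1); see also Xie et al. (2021). Cheng et al. (2022, Lemma 12) use that device to decompose a performance difference relative to the behavioural policy, and theirs is the closest argument we know. Our bound on $g$ is the usual step of the simulation lemma (Kearns and Singh, 2002), and we bound the term in $D(x)$ as Nadjahi et al. do. What we add is the choice of a different form of the identity for each part of the reward, which eliminates (3).

*Remark 2.* Nadjahi et al. introduce $V_{max}$ as a maximal value not exceeding $R_{max}/(1-\gamma)$. Their proof of (3), however, uses $R_{max}+\gamma V_{max}=V_{max}$, which is our convention. If $V_{max}$ is any bound on $|Q^\pi_{\widehat M}|$, our proof gives (4) with $R_{max}+\gamma V_{max}$ in place of $V_{max}$ in the last term. This still implies (2) whenever $(1-\gamma)R_{max}\le(1+\gamma^2)V_{max}$. With no lower bound on $V_{max}/R_{max}$, inequality (2) is false (Section A.6).

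### 3.2 Optimality and scope

The last term of (4) has one factor of the horizon fewer than that of (2). It cannot be reduced further at this level of generality.

**Proposition 1.** *For every $\gamma\in(0,1)$ and $\kappa\in[1,1/\gamma)$, Theorem 2 becomes false if $1/((1-\gamma)(1-\kappa\gamma))$ is replaced by a smaller constant.*

This concerns arbitrary error functions. It is not a statistical lower bound for the particular function $e_P$.

The proof of Theorem 2 uses Assumption 1 only to sum one series. When the assumption fails, as in the examples of Scholl et al. (2022a), the series can be computed instead. For $e>0$ and an MDP $M$ with transitions $P$, let
$$
C_M=\max_{(x,a):\,e(x,a)<\infty}\ \frac{1}{e(x,a)}\Big[\sum_{t\ge0}(\gamma P\pi_b)^t\min(e,2)\Big](x,a),
$$
where an empty maximum is zero.

**Corollary 1.** *Let $M^*$ and $\widehat M$ be $e$-close, with $e>0$. Without Assumption 1, inequality (4) holds for all $(\pi_b,e,\epsilon)$-constrained policies once $1/(1-\kappa\gamma)$ is replaced by $\min(C_{M^*},C_{\widehat M})$.*

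The constant $C_{\widehat M}$ is always finite, and one policy evaluation in $\widehat M$ computes it. It may be large, and $D(x)$ still depends on the true MDP.

## 4 Conclusion

The Soft-SPIBB guarantee follows from the linearity of values in the reward, the performance difference identity and a geometric series. The policy constraint is used once, and no bound on the estimation error of the new policy's values is needed. The extra horizon factor in the original result came from that bound and disappears with it.

## A Proofs

### A.1 Preliminaries

**Lemma 1 (performance difference).** *In any MDP $M$, with any real-valued reward,*
$$
\Delta_M=d^{\pi_b}_M(\pi-\pi_b)Q^{\pi}_M=d^{\pi}_M(\pi-\pi_b)Q^{\pi_b}_M .
$$

*Proof.* The Bellman equations give $Q^\pi_M-Q^{\pi_b}_M=\gamma P\Delta_M$. Hence
$$
\Delta_M=\pi Q^\pi_M-\pi_bQ^{\pi_b}_M=(\pi-\pi_b)Q^\pi_M+\gamma\pi_bP\Delta_M .
$$
Solving for $\Delta_M$ gives the first form. Exchanging $\pi$ and $\pi_b$ gives the second. ∎

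### A.2 Error bounds

We recall why (1) holds for $e_P$, following Weissman et al. (2003) and Petrik et al. (2016). The sampling model behind $e_P$ is that, given the counts, the samples of each pair are independent draws from its true law.

Hoeffding's inequality (1963) states that an average of $n$ independent variables in $[-1,1]$ exceeds its expectation by more than $u>0$ with probability at most $\exp(-nu^2/2)$. Fix an observed pair, and take $n=N_{\mathcal D}(x,a)$ and $u=e_P(x,a)$. The bound then equals $\delta/(2|\mathcal X||\mathcal A|2^{|\mathcal X|})$.

Apply it to the following functions of a sample $(r,x')$: the two functions $\pm r/R_{max}$, and $s(x')$ for each $s\in\{-1,1\}^{\mathcal X}$, with value $0$ upon termination. There are $2+2^{|\mathcal X|}\le2\cdot2^{|\mathcal X|}$ of them. Since $\|v\|_1=\max_s\langle s,v\rangle$, a union bound over functions and pairs gives (1) with probability at least $1-\delta$. ∎

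When the counts depend on earlier outcomes, as they do along trajectories, this fixed-sample argument does not apply directly, here or in the original paper. The standard remedy is to draw an infinite i.i.d. sequence for each pair in advance and add a union bound over $n$. This replaces $\delta$ by $\delta/(n(n+1))$ inside $e_P$. Theorem 2 is unaffected, since it holds for every $e$.

### A.3 Proof of Theorems 1 and 2

Let $\widehat Q=Q^\pi_{\widehat M}$, so that $|\widehat Q|\le V_{max}$, and set
$$
g=R^*+\gamma P^*\pi\widehat Q-\widehat Q=(R^*-\widehat R)+\gamma(P^*-\widehat P)\pi\widehat Q .
$$
By (1), we have $|g|\le(R_{max}+\gamma V_{max})\,e=V_{max}\,e$.

Keep the true transitions $P^*$, and split the reward as $R^*=(R^*-g)+g$. For the reward $R^*-g$, the action-value function of $\pi$ is $\widehat Q$, because $\widehat Q=(R^*-g)+\gamma P^*\pi\widehat Q$. For the reward $g$, let $q$ be the action-value function of $\pi_b$. By Assumption 1,
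$$
|q|\le\sum_{t\ge0}(\gamma P^*\pi_b)^t|g|\le V_{max}\sum_{t\ge0}(\kappa\gamma)^t\,e=\frac{V_{max}\,e}{1-\kappa\gamma}. \tag{5}
$$

By linearity, $\Delta_{M^*}$ is the sum of the improvements for these two rewards. Apply the first form of Lemma 1 to the reward $R^*-g$ and to $\widehat M$, and the second form to the reward $g$:
$$
\begin{aligned}
\Delta_{M^*}&=d^{\pi_b}_{M^*}(\pi-\pi_b)\widehat Q+d^{\pi}_{M^*}(\pi-\pi_b)q,\\
\Delta_{\widehat M}&=d^{\pi_b}_{\widehat M}(\pi-\pi_b)\widehat Q .
\end{aligned}\tag{6}
$$

Since $|(\pi-\pi_b)\widehat Q|\le2V_{max}$, the two terms containing $\widehat Q$ differ at $x$ by at most $2D(x)V_{max}$. By (5) and the policy constraint, $|(\pi-\pi_b)q|\le\epsilon V_{max}/(1-\kappa\gamma)$. Multiplying by $d^\pi_{M^*}$ enlarges this bound by a factor of at most $1/(1-\gamma)$. This proves (4).

On the event of Section A.2, inequality (4) holds with $e=e_P$, and it implies (2). ∎

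### A.4 Proof of Proposition 1

Take $R_{max}=1$, an integer $L\ge1$, a number $p\in(0,1)$, and $\eta>0$ with $\eta\kappa^L\le2$. The states are $x_0,\dots,x_L$ and $z$. There are two actions, *stay* and *go*, which have the same effect outside $x_0$.

In $\widehat M$, *stay* loops at $x_0$ and *go* leads from $x_0$ to $x_1$. For $t\ge1$, the state $x_t$ leads to $x_{\min(t+1,L)}$, and $z$ is absorbing. The reward is $1$ in every $x_t$ and $-1$ in $z$.

Set $e(x_0,\textit{stay})=e(z,\cdot)=0$, and $e(x_t,a)=\eta\kappa^t$ on all other pairs. To obtain $M^*$, lower the reward of each pair by $e$ and divert its transition to $z$ with probability $e/2$. The two MDPs are $e$-close.

Let $\pi_b$ always choose *stay*. Assumption 1 holds, because under $\pi_b$ each pair is followed only by pairs whose error is at most $\kappa$ times its own. Also $D(x_0)=0$, because the baseline never leaves $x_0$. Let $\pi$ choose *go* with probability $p$ in $x_0$ and agree with $\pi_b$ elsewhere. It is constrained with $\epsilon=p\eta$.

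In the notation of Section A.3, $\pi\widehat Q$ equals $V_{max}$ on every $x_t$ and $-V_{max}$ on $z$. Therefore $g=-(1+\gamma V_{max})e=-V_{max}e$. It follows that $q(x_0,\textit{stay})=0$. As $\eta\to0$, we have $P^*\to\widehat P$ while $g/\eta$ is fixed, so
$$
\frac{q(x_0,\textit{go})}{\eta V_{max}}\longrightarrow-S_L,\qquad S_L=\sum_{t\ge0}\gamma^t\kappa^{\min(t,L)} .
$$
Since $d^\pi_{M^*}(x_0|x_0)=1/(1-\gamma(1-p))$, equation (6) gives
$$
\frac{\Delta_{\widehat M}(x_0)-\Delta_{M^*}(x_0)}{\epsilon V_{max}}\longrightarrow\frac{S_L}{1-\gamma(1-p)} .
$$
The right-hand side tends to $1/((1-\gamma)(1-\kappa\gamma))$ as $p\to0$ and $L\to\infty$. ∎

### A.5 Proof of Corollary 1

Two transition rows differ by at most $2$ in $\ell_1$ norm, and two rewards by at most $2R_{max}$. The MDPs are therefore $\min(e,2)$-close, and $|g|\le V_{max}\min(e,2)$.

In place of (5), the definition of $C_{M^*}$ gives $|q|\le C_{M^*}V_{max}\,e$ wherever $e$ is finite. Where $e$ is infinite, the constraint forces $\pi(a|x)=\pi_b(a|x)$. The rest of Section A.3 is unchanged and yields the bound with $C_{M^*}$.

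Condition (1), the quantity $D(x)$ and the left-hand side of (4) are symmetric in $M^*$ and $\widehat M$. Exchanging the two MDPs yields the bound with $C_{\widehat M}$. ∎

### A.6 Example for Remark 2

Take one state and two actions, both looping. The first pays $0$, and the second pays $\pm1$ with equal probability. Sample each action $n$ times, with $n$ odd, so that the empirical mean $m$ of the second is never zero.

Here $e_P$ is constant, Assumption 1 holds with $\kappa=1$, and $D=0$. Let $\pi_b$ be uniform and $\epsilon=e_P$. The greedy policy in $\widehat M$ is then constrained.

The largest absolute value of any policy in either MDP is $v=|m|/(1-\gamma)>0$. The greedy policy has $\Delta_{M^*}=0$ and $\Delta_{\widehat M}=v/2$. With $v$ in place of $V_{max}$, inequality (2) would read
$$
0\ge\Big(\frac12-\frac{(1+\gamma)\,e_P}{(1-\gamma)^3}\Big)v .
$$
For large $n$, this fails on every dataset. ∎
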